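\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{contexample}{Example 1 (cont'd)}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}

\title{\bf\large BOTTLENECKS AND COMPARISON GROUPS\\ IN FIXED-EFFECT REGRESSIONS ON NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper asks which fixed effects can be compared accurately when the network is weakly connected. We show that the vertices of any network can be sorted at random into groups so that every difference within a group is estimated with variance at most $r$, while two effects whose difference has variance $s$ are separated with probability at most a universal constant times $s/r$. More generally, effective-resistance metrics have padded decompositions with no logarithmic loss. We apply this to the first-order approximation to the variance of the fixed-effect estimator, whose error is known to be controlled by the spectral gap of the network. On average over the vertices, the gap can be replaced by the Cheeger constant, without the square that Cheeger's inequality would cost. If the effects are normalized within suitable groups, it can be replaced by the share of observations that we allow to run between groups. Both rates are optimal. Conventional inference on almost all within-group effects is therefore valid with no condition on global connectivity.
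\end{abstract}

\section{Introduction}

Matched data sets are routinely used to rank teachers, firms, and places. The rankings come from regressions with one fixed effect for each agent, as in Abowd, Kramarz and Margolis (1999). It is well understood which comparisons such a regression identifies. Two effects can be compared when they belong to the same connected component of the network (Abowd, Creecy and Kramarz 2002). It is less clear which comparisons are accurate. A researcher who distrusts comparisons across the whole sample may settle for comparisons within schools, say (see Mansfield 2015). This presupposes that the network splits into groups with accurate comparisons inside them and few accurate comparisons across them. Such groups need not obviously exist because accuracy, unlike identification, is not transitive.

Jochmans and Weidner (2019) relate accuracy to connectivity. If the errors have variance $\sigma^2$ and vertex $i$ has degree $d_i$, the first-order approximation to the variance of its estimated effect is $\sigma^2/d_i$. They show that
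\begin{equation}\label{eq:jw}
\frac{\var(\hat\alpha_i)}{\sigma^2/d_i}\le 1+\frac{1}{\lambda_2h_i},
\end{equation}
where $\lambda_2$ is the spectral gap of the network and $h_i$ is a harmonic mean of the degrees of the neighbors of $i$.\footnote{See von Luxburg, Radl and Hein (2014) for related bounds on commute times.} They interpret $\lambda_2$ through the Cheeger constant $C$, which measures the narrowest bottleneck. The link is loose, as $\lambda_2$ may be of order $C^2$. The bound is also uninformative in their teacher data. It is about $48$ for the teacher with the median $h_i$, while the actual ratio averages about $2.5$.

This suggests two questions. Does \eqref{eq:jw} hold with $C$ itself in place of $\lambda_2$? And if there are narrow bottlenecks, how many direct comparisons must be given up for the approximation to hold within groups?

We answer both questions for every weighted network. The Cheeger constant cannot replace $\lambda_2$ vertex by vertex, but it can on average, up to a universal constant. Further, for any $\delta\in(0,1]$ there is a grouping with at most a share $\delta$ of the observations between groups for which the averaged bound holds with $\delta$ in place of $\lambda_2$. Both rates are optimal. No observations are dropped and, unlike in Bonhomme, Lamadon and Manresa (2019), the effects in a group are not assumed to be equal. Only the normalization changes.

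These results rest on a structural property that is of interest in its own right. The variance of an estimated difference is proportional to the effective resistance between the two vertices, which is a metric. Any metric on $n$ points has a random partition into sets of diameter at most $r$ that separates points at distance $s$ with probability $O(s\log n/r)$, and the logarithm is needed in general (Bartal 1996). It can be removed for special geometries, such as shortest-path metrics of planar graphs (Klein, Plotkin and Rao 1993) and doubling metrics (Gupta, Krauthgamer and Lee 2003). We remove it for the resistance metric of every graph.

The closest earlier work is by Alev, Anari, Lau and Oveis Gharan (2018). They delete a share $\delta$ of the edge weight to obtain pieces of resistance diameter $O(\delta^{-3}/\bar d)$, where $\bar d$ is the average degree. Peng, Sachdeva, Zhang and Zhao (2026) bring the dependence on $\delta$ close to optimal. Both papers compute resistances inside the pieces, which is more demanding than what we do. For resistances in the full network we obtain the optimal $O(\delta^{-1}/\bar d)$. We also control every pair of vertices separately, and we isolate the leading term $1/d_i$, which is what inference requires. Expander decompositions (Kannan, Vempala and Vetta 2004) could be combined with \eqref{eq:jw}, but they guarantee a spectral gap of order $\delta^2/\log^2 n$ only.

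Some bounds that are linear in $1/C$ are known. Aldous and Fill (2002, Section 4.5) give one for commute times, which involves $\log n$ and the smallest degree. The results of Lyons and Oveis Gharan (2018) imply one for unweighted regular graphs. Neither shows when the ratio in \eqref{eq:jw} is close to one. The sum of these ratios is the sum of the inverse non-zero eigenvalues of the normalized Laplacian. The improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan (2013) implies that its largest term is $O(C^{-1}\sum_i h_i^{-1})$. We show that the same bound holds for the excess of the entire sum over $n$.

Section 2 sets up the model and the group-wise normalization. Section 3 states the main results. Section 4 shows by example that they cannot be improved. Section 5 concludes. All proofs are in the supplementary material.

\section{Fixed effects and comparison groups}

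\subsection{Network and regression model}

We use the framework of Jochmans and Weidner (2019). Throughout, $\cG$ is a connected multigraph without loops on $V=\{1,\dots,n\}$, with $n\ge2$. It has $m$ edges, with weights $w_e>0$. The row of the $m\times n$ incidence matrix $B$ that belongs to edge $e$ has entries $\sqrt{w_e}$ and $-\sqrt{w_e}$ at the two endpoints and zeros elsewhere. The $i$th column of $B$ is $b_i$. Let $A_{ij}$ be the total weight of the edges between $i$ and $j$, let $d_i:=\sum_jA_{ij}$, and let $D:=\operatorname{diag}(d_1,\dots,d_n)$. The Laplacian and its normalized version are
\[
L:=B'B=D-A,\qquad S:=D^{-1/2}LD^{-1/2}.
\]
The eigenvalues of $S$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$.

For $U\subseteq V$ let $\vol(U):=\sum_{i\in U}d_i$, and let $\bar d:=\vol(V)/n$. The Cheeger constant is
\[
C:=\min_{U:\ 0<\vol(U)\le\vol(V)/2}\ \frac{\sum_{i\in U}\sum_{j\notin U}A_{ij}}{\vol(U)}\in(0,1].
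\]
It satisfies $C^2/2\le\lambda_2\le2C$. Local connectivity is measured by
\[
h_i:=\Big(\frac1{d_i}\sum_{j}\frac{A_{ij}^2}{d_j}\Big)^{-1}\ge1,
\qquad
\bar h:=\Big(\frac1n\sum_i\frac1{h_i}\Big)^{-1}.
\]
In a simple unweighted graph $\bar h$ is at least the smallest degree.

The model is
\[
y=B\alpha+X\beta+u,
\]
with $B$ and the $m\times p$ matrix $X$ fixed, and with the normalization $\sum_id_i\alpha_i=0$. We write $(\check\alpha,\check\beta)$ for the least-squares estimator, and $\hat\alpha$ for the least-squares estimator of $\alpha$ when $\beta$ is known. If $u\sim(0,\sigma^2I_m)$, then
\[
\frac{\var(\hat\alpha_i)}{\sigma^2/d_i}=(S^\dagger)_{ii},\qquad
\var(\hat\alpha_i-\hat\alpha_j)=\sigma^2R_{ij},\qquad
R_{ij}:=(L^\dagger)_{ii}+(L^\dagger)_{jj}-2(L^\dagger)_{ij},
\]
where $\dagger$ is the Moore--Penrose inverse. The number $R_{ij}$ is the effective resistance between $i$ and $j$. Since $BL^\dagger B'$ is a projection of rank $n-1$, we have the identity of Foster (1949),
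\begin{equation}\label{eq:foster}
\sum_{i<j}A_{ij}R_{ij}=n-1.
\end{equation}

\subsection{Group-wise normalization}

Let $\cP$ be a partition of $V$ into groups. For a vertex $i$ in group $U$, the within-group effect is
\[
\alpha_i^{\cP}:=\alpha_i-\frac{1}{\vol(U)}\sum_{j\in U}d_j\alpha_j .
\]
Its estimators $\hat\alpha_i^{\cP}$ and $\check\alpha_i^{\cP}$ are obtained by centering the full-sample estimators in the same way. The trivial partition $\{V\}$ gives back the original normalization.

Small groups are easy to handle but allow few comparisons. We measure what is given up by $\cut(\cP)$, the total weight of the edges that join different groups. The \emph{between share} of $\cP$ is $\cut(\cP)/\sum_ew_e$. In an unweighted graph it is the fraction of observations that involve two different groups.

\begin{example}[Ring of blocks]\label{ex:ring}
Place $\ell\ge3$ blocks of $k$ vertices on a circle and join two vertices when their blocks are adjacent. This is a stylized economy in which workers move only between neighboring regions. Here $d_i=h_i=2k$. The eigenvalues of $S$ are $1-\cos(2\pi j/\ell)$ for $j=0,\dots,\ell-1$, together with $n-\ell$ ones. By symmetry,
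\begin{equation}\label{eq:ring}
(S^\dagger)_{ii}=1-\frac1k+\frac{\ell^2-1}{6k\ell}.
\end{equation}
The first-order approximation is thus accurate when $\ell/k\to0$. As $\lambda_2\asymp\ell^{-2}$, the bound \eqref{eq:jw} establishes this only when $\ell^2/k\to0$.\hfill$\square$
\end{example}

Below, $K$ is a universal constant whose value may change from line to line. We make no attempt to keep it small.

\section{Variance bounds and inference within groups}

\subsection{Existence of comparison groups}

Our first result is a quantitative counterpart to the decomposition of a graph into its connected components.

\begin{theorem}[Comparison groups]\label{thm:groups}
There is a universal constant $K_0$ such that, for every $\cG$ and every $r>0$, there is a random partition of $V$ with the following properties.
\begin{itemize}
\item[(i)] $R_{ij}\le r$ whenever $i$ and $j$ are in the same group.
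\item[(ii)] For every $i\in V$ and $s>0$, the set $\{j:R_{ij}\le s\}$ lies in a single group with probability at least $1-K_0s/r$.
\end{itemize}
\end{theorem}

\noindent
So all comparisons within a group have variance at most $\sigma^2r$, and a given pair is separated with probability at most $K_0R_{ij}/r$. A partition with these properties is known as a padded decomposition.

The construction has a statistical interpretation. Imagine that the true effects are revealed one at a time. Each revelation lowers the variance with which $\alpha_i$ can be estimated. We record which vertices are responsible for its passage through a fixed interval, and attach $i$ to one of them at random. Vertices with small $R_{ij}$ have almost the same record, whatever the order of revelation. If the effects that are already well estimated are revealed first, then at least half of the record of $i$ is due to vertices close to $i$.

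Taking expectations and using \eqref{eq:foster}, we find that some partition satisfies
\begin{equation}\label{eq:cut}
R_{ij}\le r\ \text{ within all groups},\qquad \cut(\cP)\le\frac{K_0(n-1)}{r}.
\end{equation}
Hence a between share of at most $\delta$ is compatible with $\var(\hat\alpha_i-\hat\alpha_j)\le2K_0\sigma^2/(\delta\bar d)$ for all pairs in a group.

\subsection{Finite-sample bounds}

Theorem \ref{thm:groups} has consequences even if no groups are formed.

\begin{theorem}[Cheeger bound]\label{thm:cheeger}
Suppose that $u\sim(0,\sigma^2I_m)$. Then
\[
1-\frac2n\ \le\ \frac1n\sum_{i=1}^n\frac{\var(\hat\alpha_i)}{\sigma^2/d_i}\ \le\ 1+\frac{K}{C\,\bar h}.
\]
\end{theorem}

\noindent
Averaging \eqref{eq:jw} gives the upper bound $1+1/(\lambda_2\bar h)$. Because $\lambda_2\le2C$, the error term in Theorem \ref{thm:cheeger} is never of larger order. It is smaller by a factor of order $C$ when $\lambda_2\asymp C^2$. In the language of random walks, the theorem says that Kemeny's constant, $\tr(S^\dagger)$, is at most $n+KC^{-1}\sum_ih_i^{-1}$. In particular, it is $O(n/C)$ on every weighted graph.

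The theorem also bounds limited-mobility bias. The plug-in estimator of the degree-weighted variance $\sum_id_i\alpha_i^2/\vol(V)$ has bias $\sigma^2\tr(S^\dagger)/\vol(V)$. This is $O(\sigma^2/(C\bar d))$ on every network, and it equals $(1+o(1))\sigma^2/\bar d$ when $C\bar h\to\infty$.

The next result requires no global connectivity.

\begin{theorem}[Within-group bound]\label{thm:within}
For every $\cG$ and $\delta\in(0,1]$ there is a partition $\cP_\delta$ with between share at most $\delta$ and with at most $16n/\bar h$ groups such that, if $u\sim(0,\sigma^2I_m)$,
\[
\frac1n\sum_{i=1}^n\frac{\var(\hat\alpha_i^{\cP_\delta})}{\sigma^2/d_i}\ \le\ 1+\frac{K}{\delta\,\bar h}.
\]
\end{theorem}

\noindent
Unlike $\lambda_2$ and $C$, the number $\delta$ is chosen by the researcher. If $\bar h\to\infty$ we may take $\delta=\bar h^{-1/2}$. Then almost all observations compare members of the same group, and the error term vanishes. From now on $\cP_\delta$ is the partition constructed in the proof. It depends on the network and on $\delta$ but not on the outcomes, so using it raises no problem of post-selection inference.

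\subsection{Large-sample results}

We now allow for covariates and for heteroskedastic and correlated errors. Let $X$ have full column rank, let $M_B:=I_m-BL^\dagger B'$, and let $\rho$ be the smallest eigenvalue of $(X'X)^{-1/2}X'M_BX(X'X)^{-1/2}$. We set $\rho=1$ if $p=0$. For a partition $\cP$ define the remainder $\epsilon_i$ by
\begin{equation}\label{eq:rep}
\check\alpha_i^{\cP}-\alpha_i^{\cP}=\frac{b_i'u}{d_i}+\epsilon_i .
\end{equation}

\begin{theorem}[First-order representation]\label{thm:rep}
Suppose that $\rho>0$, $\E(u)=0$, and $\E(uu')\preceq\bar\sigma^2I_m$. Let either $\cP=\cP_\delta$, or $\cP=\{V\}$ and $\delta=C$. Then
\[
\frac1n\sum_{i=1}^nd_i\,\E(\epsilon_i^2)\ \le\ \frac{K\bar\sigma^2}{\rho}\Big(\frac1{\delta\,\bar h}+\frac pn\Big).
\]
\end{theorem}

\noindent
In a two-way model with few observations per student, the theorem is best applied to the weighted one-mode projection on the teachers (Jochmans and Weidner 2019, Section 2.3). The transformation involved has spectral norm at most one, so it preserves the assumption on the errors.

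Let $\check u$ be the vector of least-squares residuals. The conventional heteroskedasticity-robust statistic for vertex $i$ is
\[
t_i:=\frac{d_i\,(\check\alpha_i^{\cP}-\alpha_i^{\cP})}{\big(\sum_{e\ni i}w_e\check u_e^2\big)^{1/2}} .
\]

\begin{theorem}[Limit distribution]\label{thm:clt}
Consider a sequence of networks, with $\cP$ and $\delta$ as in Theorem \ref{thm:rep}. Let the errors be independent, with mean zero, bounded fourth moments, and variances bounded away from zero. Let the weights be bounded, $\rho^{-1}=O(1)$, $p/n\to0$, and $n^{-1}\sum_id_i^{-1}\to0$. If $\delta\bar h\to\infty$, then
\[
\frac1n\sum_{i=1}^n\ \sup_{x}\big|\Pr(t_i\le x)-\Phi(x)\big|\to0,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\noindent
For instance, take any sequence of simple unweighted graphs whose smallest degree diverges, however slowly. The conditions on the network then hold for $\cP_\delta$ with $\delta=\bar h^{-1/2}\to0$. Thus the usual confidence intervals are valid for almost all within-group effects.

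\section{Analytical illustrations}

\subsection{Optimality of the rates}

The ring of blocks shows that the rates above are optimal.

\begin{theorem}[Lower bounds]\label{thm:lower}
In Example \ref{ex:ring} we have $1/(2\ell)\le C\le3/\ell$. Suppose further that $p=0$, $u\sim(0,\sigma^2I_m)$, and $1/\ell\le\delta\le1/48$. Then every partition with between share at most $\delta$ has
\[
\frac1n\sum_{i=1}^nd_i\,\E(\epsilon_i^2)\ \ge\ \frac{\sigma^2}{48\,\delta\,\bar h}.
\]
\end{theorem}

\begin{contexample}
By \eqref{eq:ring} and Theorem \ref{thm:lower}, $(S^\dagger)_{ii}-1\asymp1/(C\bar h)$ for $\ell\ge7$. So Theorem \ref{thm:cheeger} has the right order, and it recovers the condition $\ell/k\to0$. On a longer ring, arcs of about $1/\delta$ blocks have between share about $\delta$, and no grouping improves on the rate in Theorem \ref{thm:rep}.\hfill$\square$
\end{contexample}

\subsection{The role of averaging and of the network structure}

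\begin{example}[Path with heavy ends]
Take a path of $\ell$ edges of weight one, and extend it at each end by an edge of weight $\ell$. Then $\vol(V)=6\ell$ and every cut has weight at least one. So $C\ge1/(3\ell)$, and $1/(Ch_i)\le3\ell$ for all $i$. The resistance between the two end vertices exceeds $\ell$. By symmetry their estimated effects have the same variance, which is therefore at least $\sigma^2\ell/4$. They have degree $\ell$, and so $(S^\dagger)_{ii}\ge\ell^2/4$. Theorem \ref{thm:cheeger} thus has no vertex-by-vertex version.\hfill$\square$
\end{example}

\begin{example}[Factorial design]
Consider a main-effects regression with $k$ binary factors and one observation in each of the $2^k$ cells. After rescaling, the variance of the difference between two fitted cell means is the Hamming distance between the cells. This is a standard hard case for partitioning. A group $U$ of diameter at most $r=k/4$ has at most $2^{0.82k}$ cells. By the edge-isoperimetric inequality (Harper 1964), at least $|U|(k-\log_2|U|)\ge0.18k|U|$ pairs of neighboring cells have exactly one member in $U$. Any random grouping therefore separates some pair of neighbors with probability at least $0.18$, whereas Theorem \ref{thm:groups} would give $4K_0/k$. So that theorem does not extend to linear models in general.\hfill$\square$
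\end{example}

\section{Conclusion}

Every network can be split into groups inside which all fixed effects can be compared accurately, at a cost that does not grow with the size of the network. As a result, the average error of the first-order variance approximation is bounded in terms of the narrowest bottleneck itself, and not its square. A network with narrow bottlenecks behaves within groups as if it had spectral gap $\delta$, once a share $\delta$ of the direct comparisons is given up.

Three qualifications are in order. Theorems \ref{thm:cheeger}--\ref{thm:clt} concern averages over vertices. Comparisons between groups may remain imprecise. Finally, our constants are large, so the bounds describe rates. For a given data set and grouping, the exact variance ratios under homoskedasticity can be computed from the graph and should be used instead.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

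Abowd, J.~M., R.~H. Creecy, and F.~Kramarz (2002). Computing person and firm effects using linked longitudinal employer-employee data. LEHD Technical Paper 2002-06.

Abowd, J.~M., F.~Kramarz, and D.~N. Margolis (1999). High wage workers and high wage firms. \emph{Econometrica} 67, 251--333.

Aldous, D. and J.~A. Fill (2002). \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph.

Alev, V.~L., N.~Anari, L.~C. Lau, and S.~Oveis Gharan (2018). Graph clustering using effective resistance. \emph{Innovations in Theoretical Computer Science}.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. \emph{Symposium on Foundations of Computer Science}.

Bonhomme, S., T.~Lamadon, and E.~Manresa (2019). A distributional framework for matched employer employee data. \emph{Econometrica} 87, 699--739.

Foster, R.~M. (1949). The average impedance of an electrical network. In \emph{Reissner Anniversary Volume: Contributions to Applied Mechanics}.

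Gupta, A., R.~Krauthgamer, and J.~R. Lee (2003). Bounded geometries, fractals, and low-distortion embeddings. \emph{Symposium on Foundations of Computer Science}.

Harper, L.~H. (1964). Optimal assignments of numbers to vertices. \emph{Journal of the Society for Industrial and Applied Mathematics} 12, 131--135.

Jochmans, K. and M.~Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560. arXiv:1608.01532.

Kannan, R., S.~Vempala, and A.~Vetta (2004). On clusterings: Good, bad and spectral. \emph{Journal of the ACM} 51, 497--515.

Klein, P., S.~A. Plotkin, and S.~Rao (1993). Excluded minors, network decomposition, and multicommodity flow. \emph{Symposium on Theory of Computing}.

Kleinberg, J. and \'E.~Tardos (2002). Approximation algorithms for classification problems with pairwise relationships. \emph{Journal of the ACM} 49, 616--639.

Kwok, T.~C., L.~C. Lau, Y.~T. Lee, S.~Oveis Gharan, and L.~Trevisan (2013). Improved Cheeger's inequality. \emph{Symposium on Theory of Computing}.

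Lin, J.-H. and J.~S. Vitter (1992). Approximation algorithms for geometric median problems. \emph{Information Processing Letters} 44, 245--249.

von Luxburg, U., A.~Radl, and M.~Hein (2014). Hitting and commute times in large random neighborhood graphs. \emph{Journal of Machine Learning Research} 15, 1751--1798.

Lyons, R. and S.~Oveis Gharan (2018). Sharp bounds on random walk eigenvalues via spectral embedding. \emph{International Mathematics Research Notices}.

Mansfield, R.~K. (2015). Teacher quality and student inequality. \emph{Journal of Labor Economics} 33, 751--788.

Peng, R., S.~Sachdeva, P.~Zhang, and Y.~Zhao (2026). Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239.
\par}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\qedsymbol}{$\blacksquare$}

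\begin{center}
{\bf\large SUPPLEMENTARY MATERIAL}
\end{center}

\section{Side information}

Let $\kappa\in[0,\infty]^n$ be non-zero, and call $i$ \emph{revealed} if $\kappa_i=\infty$. Since $\cG$ is connected, the block of $L+\operatorname{diag}(\kappa)$ that belongs to the unrevealed vertices is positive definite. Let $G=G(\kappa)$ be its inverse, extended by zeros to an $n\times n$ matrix. When $\sigma=1$, this is the covariance matrix of the best linear unbiased estimator of $\alpha$ if each $\alpha_i$ is also measured directly with precision $\kappa_i$. For $F\subseteq V$ let $G^F$ be the matrix obtained when the vertices in $F$ are revealed as well.

The first lemma collects standard properties of such Green's functions.

\begin{lemma}\label{lem:green}
For all vertices $i,j,z$ and every non-empty $F\subseteq V$:
\begin{itemize}
\item[(i)] $0\le G_{ij}\le G_{ii}$. Each $G_{ij}$ is continuous and non-increasing in $\kappa_z$, and $\partial G_{ii}/\partial\kappa_z=-G_{iz}^2$.
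\item[(ii)] $G_{jz}G_{ii}\ge G_{ji}G_{iz}$.
\item[(iii)] $G_{ii}-G_{ij}\le R_{ij}$, $\ |G_{ii}-G_{jj}|\le R_{ij}$, and $|R_{iz}-R_{jz}|\le R_{ij}$.
\item[(iv)] $R_{ij}G_{ij}\le G_{ii}G_{jj}$.
\item[(v)] $G_{ii}-G^F_{ii}\le\max_{z\in F}G_{iz}$.
\end{itemize}
\end{lemma}

\section{Contraction and refinement}

Theorem \ref{thm:groups} gives bounds in terms of the number of vertices. To obtain bounds in terms of
\[
N:=\frac n{\bar h}=\sum_{i,j}\frac{A_{ij}^2}{d_id_j}=\sum_{l=1}^n(1-\lambda_l)^2\ge1,
\]
we apply it to contractions of $\cG$ with $O(N)$ vertices.

For a partition $\cP$ let $M_{\cP}$ be the orthogonal projection on the orthogonal complement of the vectors $D^{1/2}1_U$, $U\in\cP$. Then $D^{1/2}\alpha^{\cP}=M_{\cP}D^{1/2}\alpha$. If $\cP'$ refines $\cP$, then $M_{\cP'}M_{\cP}=M_{\cP}M_{\cP'}=M_{\cP'}$. Write $\|\cdot\|$ for the Euclidean and Frobenius norms. If a matrix $H$ has rows $\sqrt{d_i}\,f_i'$, then
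\begin{equation}\label{eq:rows}
\|M_{\cP}H\|^2=\sum_{U\in\cP}\min_c\sum_{i\in U}d_i\|f_i-c\|^2,\qquad
\|S^{1/2}H\|^2=\frac12\sum_{i,j}A_{ij}\|f_i-f_j\|^2 .
\end{equation}

Let $\psi_1,\dots,\psi_n$ be orthonormal eigenvectors of $S$, and define
\[
\Lambda:=(I-S)S^\dagger(I-S),\qquad
\Gamma:=\sum_{l:\ 0<\lambda_l\le1/2}\frac{\psi_l\psi_l'}{\lambda_l},\qquad
T(\cP):=\tr(M_{\cP}\Gamma).
\]
Comparing eigenvalues gives $\operatorname{rank}(\Gamma)\le4N$, $\ \Gamma S\Gamma=\Gamma$, and $\Lambda\preceq\Gamma+2(I-S)^2$. It also gives the first relation in
\begin{equation}\label{eq:lambda}
S^\dagger=I+(I-S)+\Lambda-2\psi_1\psi_1',\qquad \tr(M_{\cP}\Lambda)\le T(\cP)+2N,
\end{equation}
which is the identity behind \eqref{eq:jw}. The second relation follows from the bound on $\Lambda$.

\begin{lemma}[Contraction]\label{lem:contract}
For every matrix $H$ with $n$ rows there is a partition $\cZ$ with at most $16N$ groups such that $\|M_{\cZ}H\|\le8\|S^{1/2}H\|$.
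\end{lemma}

\noindent
For a single column this is akin to the approximation by step functions in Kwok et al.\ (2013). What matters here is that the number of columns plays no role.

\begin{lemma}[Refinement]\label{lem:refine}
(i) For every partition $\cP$ and every $r>0$ there is a refinement $\cP'$ of $\cP$ with
\[
\cut(\cP')\le\cut(\cP)+\frac{16K_0N}r,\qquad
T(\cP')\le\sqrt{T(\cP)}\,\Big(16\sqrt N+13\sqrt{r\vol(V)}\Big).
\]
(ii) $T(\{V\})\le KN/C$.
\end{lemma}

\section{Proofs}

\paragraph{PROOF OF LEMMA \ref{lem:green}}\mbox{}\newline
We use the maximum principle in the following form. Suppose that $\phi$ vanishes at the revealed vertices and that $(d_j+\kappa_j)\phi_j=\sum_kA_{jk}\phi_k$ at every unrevealed $j\notin F$. Then $\phi$ lies between $\min(0,\min_F\phi)$ and $\max(0,\max_F\phi)$. Applied to the $i$th column of $G$, with $F=\{i\}$, this gives $0\le G_{ij}\le G_{ii}$. Applied to the $i$th column of $G-G^F$, it gives (v).

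By the Sherman--Morrison formula, raising a finite $\kappa_z$ by $t$ changes $G_{ij}$ to
\[
G_{ij}-\frac{t\,G_{iz}G_{zj}}{1+tG_{zz}} .
\]
As $t\to\infty$ this tends to $G_{ij}-G_{iz}G_{zj}/G_{zz}=G^{\{z\}}_{ij}\ge0$. This proves the rest of (i) and, after relabeling, (ii). Part (ii) is trivial if $i$ is revealed.

Next, $G_{ii}+G_{jj}-2G_{ij}$ is the maximum of $2(\phi_i-\phi_j)-\phi'L\phi-\sum_k\kappa_k\phi_k^2$ over the $\phi$ that vanish at the revealed vertices. It is therefore at most $R_{ij}$. It is also the sum of $G_{ii}-G_{ij}$ and $G_{jj}-G_{ij}$, which are non-negative. This gives the first two claims in (iii). If $\kappa_z=\infty$ and all other entries of $\kappa$ are zero, then $G_{ii}=R_{iz}$ for all $i$. This gives the third claim.

For (iv) we may assume that $i$ and $j$ are distinct and unrevealed. The inverse of the $2\times2$ block of $G$ that belongs to $\{i,j\}$ is a Schur complement of $L+\operatorname{diag}(\kappa)$. Comparing off-diagonal entries gives
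\[
\frac{G_{ij}}{G_{ii}G_{jj}-G_{ij}^2}=A_{ij}+\sum_{k,l}A_{ik}\,G^{\{i,j\}}_{kl}\,A_{lj}.
\]
By (i) the right-hand side is largest when $\kappa$ vanishes outside $\{i,j\}$. It is then minus the off-diagonal entry of the Schur complement of $L$, which equals $1/R_{ij}$. \qed

\paragraph{PROOF OF THEOREM \ref{thm:groups} (COMPARISON GROUPS)}\mbox{}\newline
Multiplying all weights by a constant divides all resistances by that constant. So we may assume that $r=50$.

\medskip\noindent\emph{Step 1: The order of revelation.}
Start from $\kappa=0$, where we set $G_{ii}=\infty$. As long as unrevealed vertices remain, repeat the following two moves.
\begin{itemize}
\item[(a)] If every unrevealed vertex has $G_{ii}>1$, pick an unrevealed $z$ and raise $\kappa_z$ until some unrevealed vertex has $G_{ii}=1$. This happens at a finite value because $G_{zz}\le1/\kappa_z$.
\item[(b)] Let $U$ be the set of unrevealed vertices that now have $G_{zz}\le1$. Raise $\kappa_z$ continuously to infinity for the vertices $z\in U$, one after the other. We call this a \emph{round}.
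\end{itemize}
Every round reveals a vertex, so the process ends. Along the way each $G_{ii}$ falls continuously from infinity to zero. Write $\int\cdots\,d\kappa_z$ for the integral over the stretches in which $\kappa_z$ is being raised. By Lemma \ref{lem:green}(i), for any non-negative Borel function $\varphi$,
\begin{equation}\label{eq:change}
\sum_z\int\varphi(G_{ii})\,G_{iz}^2\,d\kappa_z=\int_0^\infty\varphi(g)\,dg .
\end{equation}

Let $\chi(g):=\max(0,\,4-16|g-3/4|)$. This function vanishes outside $(1/2,1)$, is at most $4$, is $16$-Lipschitz, and integrates to one. Let $\omega(x):=\min(1,\max(0,25-x))$. Define
\[
\mu_i(z):=\omega(R_{iz})\int\chi(G_{ii})\,G_{iz}^2\,d\kappa_z .
\]
By \eqref{eq:change} we have $\sum_z\mu_i(z)\le1$. Also, $\mu_i(z)=0$ when $R_{iz}\ge25$.

\medskip\noindent\emph{Step 2: Distant vertices contribute little.}
We show that, for every $i$,
\begin{equation}\label{eq:mass}
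\sum_z\mu_i(z)\ge\frac12 .
\end{equation}
During move (a) either $G_{ii}\ge1$ or $G_{ii}=0$, so $\chi(G_{ii})=0$. Consider the first round in which $G_{ii}$ falls below one. By parts (v) and (i) of Lemma \ref{lem:green}, a round lowers $G_{ii}$ by at most $\max_{z\in U}G_{iz}\le\max_{z\in U}G_{zz}\le1$. Hence $G_{ii}\le2$ at the start of this round. If $i$ is not revealed in this round, then it is revealed in the next one, at the start of which $G_{ii}\le1$. No other round contributes to $\mu_i$.

Fix one of these rounds and let $G^0$ be the matrix at its start. Let $F:=\{z\in U:R_{iz}>24\}$, and suppose that $F$ is non-empty. Compare the round with a hypothetical one that starts from the same $\kappa$ and reveals only the vertices in $F$, in the same order. At a given value of $\kappa_z$, with $z\in F$, the hypothetical vector $\kappa$ is entrywise no larger than the actual one. So the hypothetical $G_{iz}$ is no smaller, by Lemma \ref{lem:green}(i). In the hypothetical round the integrals of $G_{iz}^2$ add up to the total fall in $G_{ii}$. Therefore, in the actual round,
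\[
\sum_{z\in F}\int G_{iz}^2\,d\kappa_z\ \le\ G^0_{ii}-(G^0)^F_{ii}\ \le\ \max_{z\in F}G^0_{iz}\ \le\ \max_{z\in F}\frac{G^0_{ii}G^0_{zz}}{R_{iz}}\ \le\ \frac{G^0_{ii}}{24},
\]
where we used parts (v) and (iv) of the lemma. Adding over the two rounds and using $\chi\le4$ gives
\[
\sum_{z:\,R_{iz}>24}\int\chi(G_{ii})\,G_{iz}^2\,d\kappa_z\le4\cdot\frac{2+1}{24}=\frac12 .
\]
The sum over all $z$ equals one, and $\omega(R_{iz})=1$ when $R_{iz}\le24$. This proves \eqref{eq:mass}.

\medskip\noindent\emph{Step 3: Nearby vertices have similar records.}
Fix $i$ and $s\le1/8$, and let $\mathcal B:=\{j:R_{ij}\le s\}$. We show that
\begin{equation}\label{eq:stable}
\sum_z\max_{j\in\mathcal B}|\mu_j(z)-\mu_i(z)|\le87s .
\end{equation}
Consider a moment at which $\chi(G_{jj})>0$ for at least one $j\in\mathcal B$. By Lemma \ref{lem:green}(iii) we then have $G_{ii}\in[3/8,9/8]$, and $G_{jj}\ge1/4$ for all $j\in\mathcal B$. Parts (ii) and (iii) give, for all $j\in\mathcal B$ and all $z$,
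\[
G_{jz}\ge\frac{G_{ij}}{G_{ii}}\,G_{iz}\ge(1-4s)G_{iz},\qquad
G_{iz}\ge\frac{G_{ij}}{G_{jj}}\,G_{jz}\ge(1-4s)G_{jz}.
\]
As $(1-4s)^{-2}-1\le24s$ for $s\le1/8$, we get $|G_{jz}^2-G_{iz}^2|\le24s\,G_{iz}^2$. Part (iii) also gives
\[
|\omega(R_{jz})\chi(G_{jj})-\omega(R_{iz})\chi(G_{ii})|\le4s+16s=20s .
\]
So, at every moment and for all $j\in\mathcal B$,
\[
\big|\omega(R_{jz})\chi(G_{jj})G_{jz}^2-\omega(R_{iz})\chi(G_{ii})G_{iz}^2\big|
\le(4\cdot24+20)\,s\,G_{iz}^2\,1\{3/8\le G_{ii}\le9/8\}.
\]
The right-hand side does not depend on $j$. Integrating it by means of \eqref{eq:change} gives $116s\cdot3/4=87s$. This proves \eqref{eq:stable}.

\medskip\noindent\emph{Step 4: Forming the groups.}
We use the rounding scheme of Kleinberg and Tardos (2002). Draw pairs $(z,\theta)$ independently and uniformly from $V\times[0,1]$. A draw captures $j$ if $\theta<\mu_j(z)$. Attach each vertex to the $z$ of the first draw that captures it; such a draw exists almost surely by \eqref{eq:mass}. The vertices attached to the same $z$ form a group. They all lie within resistance $25$ of $z$, so property (i) follows from the triangle inequality in Lemma \ref{lem:green}(iii).

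The set $\mathcal B$ stays together if the first draw that captures one of its members captures all of them. By \eqref{eq:mass} and \eqref{eq:stable}, this fails with probability
\[
\frac{\sum_z\big(\max_{j\in\mathcal B}\mu_j(z)-\min_{j\in\mathcal B}\mu_j(z)\big)}{\sum_z\max_{j\in\mathcal B}\mu_j(z)}\le\frac{2\cdot87s}{1/2}=348s .
\]
For $s>1/8$ the bound $348s$ is trivial. Property (ii) thus holds with $K_0=348\cdot50$. \qed

\paragraph{PROOF OF LEMMA \ref{lem:contract} (CONTRACTION)}\mbox{}\newline
Write the rows of $H$ as $\sqrt{d_i}\,f_i'$. Give vertex $j$ the mass $1/h_j$, so that the total mass is $N\ge1$. Let $\tau_i\ge0$ be the smallest number for which the ball $\{j:\|f_j-f_i\|\le\tau_i\}$ has mass at least $1/16$. The triangle inequality gives $|\tau_i-\tau_j|\le\|f_i-f_j\|$.

We select centers greedily, as in Lin and Vitter (1992). Go through the vertices in order of increasing $\tau_i$, and select $i$ if its ball is disjoint from the balls of the vertices selected before. At most $16N$ vertices are selected. For every $i$ there is a selected $c$ with $\|f_i-f_c\|\le2\tau_i$. Fix one such $c$ for each $i$, and let $\cZ$ group together the vertices with the same $c$. By \eqref{eq:rows},
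\[
\|M_{\cZ}H\|^2\le4Y,\qquad Y:=\sum_id_i\tau_i^2=\sum_{i,j}A_{ij}\tau_i^2 .
\]
It remains to show that $Y\le16\|S^{1/2}H\|^2$.

Write $i\to j$ if $\|f_i-f_j\|<\tau_i/2$. The other ordered pairs contribute at most $4\sum_{i,j}A_{ij}\|f_i-f_j\|^2=8\|S^{1/2}H\|^2$ to $Y$. If $i\to j$, then $\tau_j>\tau_i/2>\|f_i-f_j\|$. By the minimality of $\tau_j$, the vertices $i$ with $i\to j$ thus have total mass below $1/16$, and so
\[
\sum_{i:\,i\to j}\frac{\tau_i^2}{h_i}\le\frac{\tau_j^2}4 .
\]
Recall that $\sum_jA_{ij}^2/d_j=d_i/h_i$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_i\tau_i^2\sum_{j:\,i\to j}A_{ij}
\le\sum_i\tau_i^2\Big(\frac{d_i}{h_i}\sum_{j:\,i\to j}d_j\Big)^{1/2}
\le\sqrt Y\,\Big(\sum_jd_j\sum_{i:\,i\to j}\frac{\tau_i^2}{h_i}\Big)^{1/2}\le\frac Y2 .
\]
Hence $Y\le8\|S^{1/2}H\|^2+Y/2$, as required. \qed

\paragraph{PROOF OF LEMMA \ref{lem:refine} (REFINEMENT)}\mbox{}\newline
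Let $T:=T(\cP)$ and $H:=\Gamma M_{\cP}$. Since $\Gamma S\Gamma=\Gamma$, we have $\|S^{1/2}H\|^2=T$. Let $\cZ$ be the partition given by Lemma \ref{lem:contract}. We call its groups cells; there are $q\le16N$ of them. Put $H_1:=M_{\cZ}H$ and $H_2:=H-H_1$. Using $S\preceq2I$, we have
\begin{equation}\label{eq:split}
\operatorname{rank}(H_1)\le4N,\qquad\|H_1\|\le8\sqrt T,\qquad\|S^{1/2}H_2\|\le(1+8\sqrt2)\sqrt T\le13\sqrt T .
\end{equation}

Contract each cell to a single vertex and drop the loops. The resulting graph $\bar\cG$ is connected and has Laplacian $\bar L:=J'LJ$, where $J$ is the $n\times q$ matrix of cell indicators. Write $\bar R$ for its resistances and $c(i)$ for the cell of $i$. A partition $\cQ$ of the cells is also a partition of $V$, with the same cut in both graphs. Define
\[
W(\cQ):=\big\|M_{\cQ}D^{1/2}J(\bar L^\dagger)^{1/2}\big\|^2 .
\]
The squared distances between the rows of $(\bar L^\dagger)^{1/2}$ are the resistances $\bar R$. So \eqref{eq:rows} gives, for any choice of cells $z_U$,
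\begin{equation}\label{eq:W}
W(\cQ)\le\sum_{U\in\cQ}\sum_{i\in U}d_i\,\bar R_{c(i)z_U}.
\end{equation}

By construction $H_2=D^{1/2}J\bar H$ for some matrix $\bar H$, and $\|\bar L^{1/2}\bar H\|=\|S^{1/2}H_2\|$. The matrix $M_{\cQ}D^{1/2}J$ annihilates the constant vectors, which form the null space of $\bar L$. Therefore
\[
M_{\cQ}H_2=\big(M_{\cQ}D^{1/2}J(\bar L^\dagger)^{1/2}\big)\big(\bar L^{1/2}\bar H\big).
\]
Let $\cP'$ be the common refinement of $\cP$ and $\cQ$. Then
\[
T(\cP')=\tr(M_{\cP'}H)=\tr(M_{\cP'}H_1)+\tr(M_{\cP'}M_{\cQ}H_2).
\]
The first trace is at most $\operatorname{rank}(H_1)^{1/2}\|H_1\|$. The second is at most the product of the Frobenius norms of the two factors of $M_{\cQ}H_2$. With \eqref{eq:split} we obtain, for every $\cQ$,
\begin{equation}\label{eq:key}
T(\cP')\le\sqrt T\,\Big(16\sqrt N+13\sqrt{W(\cQ)}\Big).
\end{equation}
If $q=1$, then $W(\{V\})=0$ and both parts follow from \eqref{eq:key}, with $\cP=\{V\}$ for part (ii). So let $q\ge2$.

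For part (i), apply \eqref{eq:cut} to $\bar\cG$. This gives a partition $\cQ$ with $\cut(\cQ)\le16K_0N/r$ and, by \eqref{eq:W}, $W(\cQ)\le r\vol(V)$. As $\cut(\cP')\le\cut(\cP)+\cut(\cQ)$, the claim follows from \eqref{eq:key}.

For part (ii), take $\cP=\{V\}$. Apply \eqref{eq:cut} to $\bar\cG$ with $r:=4K_0q/(C\vol(V))$. The resulting partition has cut at most $C\vol(V)/4$. If all its groups had volume at most $\vol(V)/2$, the definition of $C$ would make its cut at least $C\vol(V)/2$. So one group has more than half of the volume. Let $z$ be a cell in that group, and put
\[
\phi_i:=\max(0,\bar R_{c(i)z}-r).
\]
For every $t>0$ the set $\{i:\phi_i>t\}$ has volume at most $\vol(V)/2$. Applying the definition of $C$ to these sets and integrating over $t$ gives
\[
C\sum_id_i\phi_i\le\sum_{i<j}A_{ij}|\phi_i-\phi_j|\le\sum_{i<j}A_{ij}\bar R_{c(i)c(j)}=q-1,
\]
by the triangle inequality and \eqref{eq:foster} for $\bar\cG$. By \eqref{eq:W},
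\[
W(\{V\})\le r\vol(V)+\sum_id_i\phi_i\le\frac{(4K_0+1)\,q}C\le\frac{KN}C .
\]
With $\cQ=\{V\}$ we have $T(\cP')=T$, so \eqref{eq:key} gives $\sqrt T\le16\sqrt N+13\sqrt{KN/C}$. The claim follows because $C\le1$. \qed

\paragraph{PROOF OF THEOREMS \ref{thm:cheeger} AND \ref{thm:within} (VARIANCE BOUNDS)}\mbox{}\newline
For any partition $\cP$ we have $\sum_id_i\var(\hat\alpha_i^{\cP})=\sigma^2\tr(M_{\cP}S^\dagger)$. The matrix $I-S$ has trace zero, and both $I-S$ and $I-M_{\cP}$ have non-negative entries. So $\tr(M_{\cP}(I-S))\le0$, and \eqref{eq:lambda} gives
\begin{equation}\label{eq:trace}
\tr(M_{\cP}S^\dagger)\le n+T(\cP)+2N .
\end{equation}
It also gives $\tr(S^\dagger)=n-2+\tr(\Lambda)\ge n-2$. Theorem \ref{thm:cheeger} now follows from Lemma \ref{lem:refine}(ii).

For Theorem \ref{thm:within} we construct a partition $\cP_\delta$ with between share at most $\delta$ and
\begin{equation}\label{eq:Pdelta}
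|\cP_\delta|\le16N,\qquad T(\cP_\delta)\le KN/\delta .
\end{equation}
By \eqref{eq:trace} this is sufficient.

Let $K_1:=64\cdot52^2K_0\ge64^2$, and start from $\cP^0:=\{V\}$. As long as $T_k:=T(\cP^k)$ exceeds $K_1N/\delta$, obtain $\cP^{k+1}$ from Lemma \ref{lem:refine}(i) with $r=T_k/(52^2\vol(V))$. Both $16\sqrt N$ and $13\sqrt{r\vol(V)}$ are then at most $\sqrt{T_k}/4$, so $T_{k+1}\le T_k/2$. The process therefore stops, at a partition $\cP^*$ with $T(\cP^*)\le K_1N/\delta$. Over the steps taken, the numbers $1/T_k$ at least double each time and stay below $\delta/(K_1N)$. Hence
\[
\cut(\cP^*)\le16\cdot52^2K_0N\vol(V)\sum_k\frac1{T_k}\le\frac{32\cdot52^2K_0}{K_1}\,\delta\vol(V)=\delta\sum_ew_e .
\]

It remains to reduce the number of groups. Write the rows of $\Gamma^{1/2}$ as $\sqrt{d_i}\,f_i'$. Note that $T(\cP)=\|M_{\cP}\Gamma^{1/2}\|^2$ and $\|S^{1/2}\Gamma^{1/2}\|^2=\operatorname{rank}(\Gamma)\le4N$. By Lemma \ref{lem:contract} and \eqref{eq:rows} there is a set $\Theta$ of at most $16N$ points with
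\[
\sum_id_i\operatorname{dist}(f_i,\Theta)^2\le256N .
\]
For $U\in\cP^*$ let $\bar f_U$ be the degree-weighted mean of the $f_i$ over $U$, and let $\theta_U$ be a point of $\Theta$ nearest to it. For $i\in U$,
\[
\|f_i-\theta_U\|\le\|f_i-\bar f_U\|+\operatorname{dist}(\bar f_U,\Theta)\le2\|f_i-\bar f_U\|+\operatorname{dist}(f_i,\Theta).
\]
Obtain $\cP_\delta$ by merging the groups that have the same $\theta_U$. Merging cannot increase the cut. There are at most $16N$ groups, and \eqref{eq:rows} gives $T(\cP_\delta)\le8T(\cP^*)+512N$. This proves \eqref{eq:Pdelta}. \qed

\paragraph{PROOF OF THEOREM \ref{thm:rep} (FIRST-ORDER REPRESENTATION)}\mbox{}\newline
In both cases we have $|\cP|\le16N$ and $T(\cP)\le KN/\delta$, by \eqref{eq:Pdelta} or by Lemma \ref{lem:refine}(ii). Let
\[
\tilde u:=X(\check\beta-\beta)=X(X'M_BX)^{-1}X'M_Bu,\qquad
\xi:=D^{-1/2}B'u,\qquad\tilde\xi:=D^{-1/2}B'\tilde u .
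\]
The normal equations give $D^{1/2}(\check\alpha-\alpha)=S^\dagger(\xi-\tilde\xi)$. Both $\xi$ and $\tilde\xi$ lie in the range of $S$, on which $S^\dagger=I+(I-S)S^\dagger$. The remainder in \eqref{eq:rep} therefore satisfies
\begin{equation}\label{eq:eps}
D^{1/2}\epsilon=M_{\cP}(I-S)S^\dagger(\xi-\tilde\xi)-(I-M_{\cP})\xi-M_{\cP}\tilde\xi .
\end{equation}
By the definition of $\rho$,
\[
\E(\tilde u\tilde u')\preceq\bar\sigma^2X(X'M_BX)^{-1}X'\preceq\frac{\bar\sigma^2}\rho X(X'X)^{-1}X' .
\]
As $\rho\le1$, the covariance matrices of $\xi$ and $\xi-\tilde\xi$ are at most $\bar\sigma^2S$ and $4\bar\sigma^2S/\rho$, respectively. Further, $\|\tilde\xi\|^2\le2\|\tilde u\|^2$. The expected squared norms of the three terms in \eqref{eq:eps} are thus at most
\[
\frac{4\bar\sigma^2}\rho\tr(M_{\cP}\Lambda),\qquad2\bar\sigma^2|\cP|,\qquad\frac{2\bar\sigma^2p}\rho .
\]
By \eqref{eq:lambda}, $\E\|D^{1/2}\epsilon\|^2\le K\bar\sigma^2(N/\delta+p)/\rho$. Dividing by $n$ completes the proof. \qed

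\paragraph{PROOF OF THEOREM \ref{thm:clt} (LIMIT DISTRIBUTION)}\mbox{}\newline
Let $a_i:=\E\sum_{e\ni i}w_e(\check u_e-u_e)^2$. The vector $u-\check u$ is the projection of $u$ on a space of dimension $n-1+p$. The weights and error variances are bounded, and each edge has two endpoints. So $n^{-1}\sum_ia_i=O(1)$. By Theorem \ref{thm:rep} and the Cauchy--Schwarz inequality, the average over $i$ of
\[
d_i\,\E(\epsilon_i^2)+\sqrt{a_i/d_i}+1/d_i
\]
tends to zero. By Markov's inequality this quantity tends to zero uniformly on sets of $n-o(n)$ vertices.

Take any sequence of vertices $i$ from these sets, and let $v_i:=\var(b_i'u)$. Then $v_i\asymp d_i\to\infty$ and $\sum_{e\ni i}w_e^2\,\E(u_e^4)=O(d_i)$. Lyapunov's theorem shows that $b_i'u/\sqrt{v_i}$ is asymptotically standard normal. Chebyshev's inequality shows that $\sum_{e\ni i}w_eu_e^2/v_i\to1$ in probability. Since $a_i/d_i\to0$, the triangle inequality gives the same limit with $\check u_e$ in place of $u_e$. Finally, $d_i\epsilon_i/\sqrt{v_i}\to0$ in probability.

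So $t_i$ is asymptotically standard normal, and $\sup_x|\Pr(t_i\le x)-\Phi(x)|\to0$. The sequence of vertices was arbitrary, so this convergence is uniform on the sets. The remaining vertices contribute $o(1)$ to the average. \qed

\paragraph{PROOF OF THEOREM \ref{thm:lower} (LOWER BOUNDS)}\mbox{}\newline
For $U\subseteq V$ let $x_U(a)$ be the fraction of block $a$ that belongs to $U$, and let $\bar x_U:=|U|/n$.

An arc of $\lfloor\ell/2\rfloor$ blocks gives $C\le1/\lfloor\ell/2\rfloor\le3/\ell$. For the lower bound let $\bar x_U\le1/2$, and draw one vertex from each block, uniformly and independently. The number of edges that leave $U$ is $k^2$ times the expected number of pairs of adjacent draws of which exactly one is in $U$. There are at least two such pairs if some draws are in $U$ and some are not. This has probability at least $\max_ax_U(a)\,(1-\min_ax_U(a))\ge\bar x_U/2$. As $\vol(U)=2k^2\ell\bar x_U$, we get $C\ge1/(2\ell)$.

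Now let $\cP$ have between share at most $\delta$. The share of the edges between blocks $a$ and $a+1$ that join different groups is
\[
1-\sum_{U\in\cP}x_U(a)\,x_U(a+1)\ \ge\ \frac12\sum_{U\in\cP}|x_U(a)-x_U(a+1)| .
\]
On a circle, the maximum of a function exceeds its minimum by at most half of its total variation. Since $\sum_U\min_ax_U(a)\le1$, it follows that
\[
\sum_{U\in\cP}\max_ax_U(a)\le1+\delta\ell\le2\delta\ell .
\]
Draw $i$ uniformly from $V$ and $j$ uniformly from the group of $i$. Let $\Delta$ be the distance between their blocks along the circle, and let $t:=1/(12\delta)\ge4$. Then
\[
\Pr(\Delta\le t)\le\sum_{U\in\cP}\bar x_U\,\frac{(2t+1)\max_ax_U(a)}{\ell\,\bar x_U}\le2\delta(2t+1)\le\frac12 .
\]

When $p=0$, the two remaining terms in \eqref{eq:eps} are orthogonal vectors. So $\sum_id_i\E(\epsilon_i^2)\ge\sigma^2\tr(M_{\cP}\Lambda)$. Write the rows of $\Lambda^{1/2}$ as $\sqrt{d_i}\,f_i'$. As all degrees equal $2k$, \eqref{eq:rows} gives
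\[
\frac1n\tr(M_{\cP}\Lambda)=k\,\E\|f_i-f_j\|^2 .
\]
If $\Delta\ge2$, then $A_{ij}=0$ and \eqref{eq:lambda} gives $\|f_i-f_j\|^2=R_{ij}-1/k$. On vectors that sum to zero in every block, $L$ acts as multiplication by $2k$. On vectors that are constant in every block, its quadratic form is that of an $\ell$-cycle with edge weights $k^2$. Hence
\[
R_{ij}=\frac1k\Big(1-\frac1k\Big)+\frac{\Delta(\ell-\Delta)}{\ell k^2}.
\]
Since $\Delta\le\ell/2$, we get $\|f_i-f_j\|^2\ge(\Delta/2-1)/k^2\ge t/(4k^2)$ whenever $\Delta>t$. Therefore
\[
\frac1n\tr(M_{\cP}\Lambda)\ge\frac t{8k}=\frac1{48\,\delta\,\bar h},
\]
which completes the proof. \qed

\end{document}
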